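# Minimax ℓ^∞-Error Bounds for Nonparametric Ranking Under Semi-Random Adversaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—A semi-random adversary samples each pair of $n$ items with an unknown probability of at least $p$. Under the Bradley-Terry-Luce model, such an adversary is now known to do little harm. This paper determines its effect when no parametric model is available. We assume only that the better item wins with probability at least $(1+\gamma)/2$ whenever two ranks differ by more than $\tau$. For constant $\gamma$ and polynomially small $p$, the minimax $\ell^\infty$-error in the ranks is of order $\tau+(\log n)/p$ under uniform sampling, and of order $(\tau+1/p)\log n/\log(2+p\tau)$ under semi-random sampling, both capped at $n$. Thus, additional comparisons can raise the error of every estimator by a factor of order $\log n/\log\log n$. For noisy sorting ($\tau=0$), the adversary costs only a constant factor, and the optimal error is of order $\min\{n,\log n/(\gamma^2p)\}$ for all $p$ and all $\gamma\le1/2$. We attain these rates in polynomial time by combining graph reweighting with a ladder of spectral certificates.**

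## I. Introduction

Entry-wise guarantees for ranking ensure that no item is badly misplaced. Sharp guarantees of this kind were first obtained for the Bradley-Terry-Luce (BTL) model [1] with uniformly sampled pairs [2]. Since real comparison schedules are rarely uniform, Makur and Singh [3] studied the rank centrality algorithm [4] under a *semi-random adversary*, who raises the sampling probability of each pair from $p$ to an arbitrary $q_{ij}\in[p,1]$. After reweighting the graph, they recovered the uniform-sampling rate when $np\gtrsim\sqrt n$. They asked whether this polynomial degree requirement can be relaxed, and they asked for lower bounds in the semi-random model.

Behind these questions lies a more basic one: *can additional, honestly generated comparisons make ranking harder, and by how much?* Within the BTL model, recent results show that they cost at most logarithmic factors, and nothing at all in a wide regime [5], [6]. However, those results use the exact form of the winning probabilities, which provides an unbiased estimating equation on every edge the adversary might select.

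We answer the question without a parametric model. Our only assumption is that items more than $\tau$ ranks apart are compared correctly with some margin $\gamma$. The main results are as follows.

1. We give a polynomial-time algorithm with an entry-wise guarantee against every semi-random adversary (Theorem 1). It needs no spectral gap and no upper bound on the degrees.
2. We prove a lower bound that is specific to semi-random sampling (Theorem 2). It matches the upper bound up to constants for constant margins and polynomially small $p$.
3. We deduce the price of the adversary (Corollary 1). When $p\tau\ge\log n$, it is the factor $\log n/\log(p\tau)$, the order of the diameter of a random graph of degree $p\tau$. In this regime, polynomial degree is necessary and sufficient for the adversary to be harmless, whatever algorithm is used.

### A. Related Work

For the BTL model, [5] showed that a reweighted maximum likelihood estimator attains the uniform-sampling rate once each item has order $\log^3n$ comparisons. The spectral analysis of [3] was extended in [7]. More recently, [6] proved that the unweighted estimators are optimal up to logarithmic factors.

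The case $\tau=0$ of our model is noisy sorting, for which [8] obtained $\ell^\infty$-error $O(\log n)$ on the complete graph with constant margin. Under uniform sampling, [9] found the minimax Kendall tau rate. It also gave an efficient algorithm with $\ell^\infty$-error $O(p^{-1}\log n\log\log n)$, assuming sampling with replacement and identical, constant margins. Efficient procedures that are optimal up to polylogarithmic factors under strong stochastic transitivity appear in [10]. Theorem 1 removes the extra logarithmic factors from the $\ell^\infty$-error and needs none of these structural assumptions. Leaving close pairs unconstrained follows the imprecise comparison model of [11].

On arbitrary graphs, [12] approximates the feedback arc set objective on semi-random instances, which does not control individual ranks. The work [13] separates worst-case from random assignments of items to a fixed graph, without guaranteed random edges in the worst case. In community detection, [14] showed that a monotone adversary can shift an information-theoretic threshold.

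Our algorithm borrows several tools. Reweighting by a convex program follows [3], [5]. Our splitting step combines online matrix prediction [15], the log-determinant regularizer of [16], and sleeping experts [17]. Trimming a sparse random matrix by a Grothendieck-type factorization follows [18], [19]. Geometric decay of misplaced items is central to the sorting network of [20], and a related contraction of level sets is used in [6].

### B. Notation

Write $[n]=\{1,\dots,n\}$. For a matrix $E$, $\|E\|_2$ is the spectral norm, $\|E\|_\square=\max\{x^{\mathrm T}Ey:\|x\|_\infty,\|y\|_\infty\le1\}$, and $E_i(Q)=\sum_{l\in Q}E_{il}$. The all-ones matrix is $\mathbf J$, the entry-wise product is $\circ$, and inequalities between matrices are entry-wise. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. Problem Formulation

Let $r$ be an unknown permutation of $[n]$, where a larger rank $r_i$ means a better item. Each pair $\{i,j\}$ is observed with an unknown probability $q_{ij}\in[p,1]$. An observed pair is compared once, and we record $Y_{ij}=-Y_{ji}=1$ if $i$ wins. Distinct pairs are independent. Let $M_{ij}$ be the mean of $Y_{ij}$ given that the pair is observed.

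**Definition 1** (Nonparametric Semi-Random Model)**.** *Let $p\in(0,1]$, $\gamma\in(0,1/2]$, and $\tau\in\{0,\dots,n-1\}$. An instance is a triple $(r,q,M)$ as above such that*
$$M_{ij}\ge\gamma\quad\text{whenever } r_i-r_j>\tau. \tag{1}$$

Both $q$ and $M$ may depend arbitrarily on $r$, and the estimator knows only $p,\gamma,\tau$. For example, a BTL model with skills $\alpha_i$ satisfies (1) if $\alpha_i/\alpha_j\ge(1+\gamma)/(1-\gamma)$ whenever $r_i-r_j>\tau$. If its winning probabilities are perturbed by up to $\gamma/4$, it still satisfies (1) with margin $\gamma/2$.

The minimax error $\mathcal R_{\rm sr}$ is the infimum of all $e$ for which some possibly randomized estimator satisfies $\mathbb P(\|\hat r-r\|_\infty>e)\le1/3$ on every instance. We define $\mathcal R_{\rm unif}$ in the same way, using only instances with all $q_{ij}=p$. Throughout, $n$ is sufficiently large.

## III. Entry-wise Error Bounds for Nonparametric Ranking

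We begin with the guarantee for the algorithm of Section IV, which is proved in Appendix A.

**Theorem 1** (Semi-Random Upper Bound)**.** *There is a randomized polynomial-time algorithm whose output satisfies, on every instance,*
$$\|\hat r-r\|_\infty\le C\Big(\tau+\frac1{\gamma^2p}\Big)\frac{\log n}{\log(2+\gamma^2p\tau)}$$
*with probability at least $1-O(1/n^5)$.*

Under uniform sampling, the factor multiplying $\tau$ can be removed, as shown in Appendix B.

**Proposition 1** (Uniform Upper Bound)**.** *If all $q_{ij}=p$, a randomized polynomial-time algorithm achieves $\|\hat r-r\|_\infty\le C_\gamma(\tau+p^{-1}\log n)$ with probability at least $1-O(1/n^5)$, where $C_\gamma$ depends only on $\gamma$.*

The next theorem, proved in Appendix C, shows that this improvement is impossible against the adversary.

**Theorem 2** (Lower Bounds)**.** *For all parameters,*
$$\mathcal R_{\rm sr}\ge\mathcal R_{\rm unif}\ge c\min\Big\{n,\ \tau+\frac{\log n}{\gamma^2p}\Big\}. \tag{2}$$
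*If $p\le1/3$ and $\tau\ge1$, then also*
$$\mathcal R_{\rm sr}\ge c\min\Big\{n,\ \frac{\tau\log\tau}{\log(2+\gamma p\tau)}\Big\}. \tag{3}$$

**Corollary 1** (Price of the Adversary)**.**

*(a) If $\tau\le1/(\gamma^2p)$, then $\mathcal R_{\rm sr}\asymp\mathcal R_{\rm unif}\asymp\min\{n,\log n/(\gamma^2p)\}$, with absolute constants.*

*(b) Fix $\gamma$ and $a>0$, and let $p\le n^{-a}$. For every $\tau$, with constants depending only on $\gamma$ and $a$,*
$$\mathcal R_{\rm unif}\asymp\min\Big\{n,\ \tau+\frac{\log n}p\Big\},\qquad \mathcal R_{\rm sr}\asymp\min\Big\{n,\ \frac{(\tau+1/p)\log n}{\log(2+p\tau)}\Big\}.$$

The corollary follows by comparing the preceding bounds. For the last lower bound, use (2) when $\tau\le1/p$. Otherwise $\log\tau\ge a\log n$, and (3) applies.

For an illustration, take $p=(\log n)^2/n$ and $\tau=\lfloor n/\sqrt{\log n}\rfloor$. Under uniform sampling, every rank can be estimated to within $O(n/\sqrt{\log n})=o(n)$. Under semi-random sampling, the minimax error is of order $n$, so the additional comparisons destroy consistency.

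Outside the regimes of Corollary 1, our bounds can differ through $\log\tau$ versus $\log n$, and through $\gamma p\tau$ versus $\gamma^2p\tau$. We leave these cases open. We also do not treat adversaries who first see the sampled graph or the outcomes.

## IV. Weighted Ladder Algorithm

A standard route to entry-wise accuracy is to rank most items correctly and then compare each item with the others. This fails here, because the adversary can ensure that most opponents of a given item are misplaced. We therefore construct a large set of *anchors* that contains no badly misplaced item at all. Comparisons with anchors can be used however the adversary samples them.

### A. Sample Splitting and Windows

Set $\delta=1/128$ and $\kappa=\delta/600$. For sufficiently large absolute constants $C_1,C_2$, let
$$w=\Big\lceil C_1\Big(\tau+\frac1{\gamma^2p}\Big)\Big\rceil,\qquad L=\kappa\gamma^2pw,$$
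and let $R=2^S$ be the smallest power of two that is at least $C_2\log n/\log L$. If $w>n$ or $Rw>n$, Theorem 1 is trivial. Otherwise, we add fewer than $n$ dummy items at the bottom of the ranking, so that the number of items is $2^JRw$ for an integer $J\ge0$. Their comparisons are simulated with sampling probability $p$ and margin $\gamma$.

Every pair, observed or not, independently receives at most one *color*. For $0\le j\le J$, each of the colors $\mathrm{up}_j$, $\mathrm{down}_j$, and $\mathrm{vote}_j$ has probability $\kappa2^{-j}$. For $s\in[S]$, the color $\mathrm{split}_{j,s}$ has probability $\kappa2^{-j-s/2}$. These probabilities sum to at most $11\kappa$. The *density* of a color is $p$ times its probability.

The algorithm starts from any ranking and runs rounds $j=J,\dots,0$. In round $j$, put $\omega=2^jw$ and $m=R\omega$. For each item $i$, select a *window* $U\ni i$ of $m$ consecutive items in the current ranking, such that all items outside $U$ are at least $m/2$ positions from $i$. The steps below estimate the rank of $i$ within $U$. We add the number of items preceding $U$, and sort the resulting numbers to obtain the next ranking.

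### B. Reweighting

A *pattern* is a zero-one matrix $D$ on $U\times U$ with $D\circ D^{\mathrm T}=0$ and at most $N$ ones in each row and column. Given a color of density $\rho$, put $K=\rho N$. Consider matrices $0\le W\le D$ that are supported on observed pairs of this color and have row and column sums at most $2K$. Among them, choose one minimizing $\|W-\rho D\|_{\rm sdp}$.

Here $\|E\|_{\rm sdp}$ is the maximum of $\sum_{i,l}E_{il}\langle x_i,y_l\rangle$ over unit vectors. Grothendieck's inequality gives $\|E\|_\square\le\|E\|_{\rm sdp}\le2\|E\|_\square$ [21]. The weights do not depend on the outcomes of this color.

### C. Splitting

We halve $U$ recursively. A *level-$s$ block* has $N=2^s\omega$ items, and $U$ is the level-$S$ block. To split all level-$s$ blocks, reweight the color $\mathrm{split}_{j,s}$ on the pattern of pairs $i<l$ in a common block.

Let $\mathcal Z$ be the set of positive semidefinite matrices with entries in $[0,1]$, indexed by $U$ and a disjoint copy $U'$. Process the pairs with positive weight in a fixed order, starting from the linear function $G_0=0$. At the $t$-th pair $(i,l)$, let $Z^t$ maximize
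$$\Psi_{t-1}(Z)=G_{t-1}(Z)+\sqrt K\log\det(I+Z)$$
over $\mathcal Z$. Before reading $Y_{il}$, form the prediction
$$X_{il}=-X_{li}=\frac{Z^t_{il'}-Z^t_{li'}}{Z^t_{il'}+Z^t_{li'}}\in[-1,1],$$
with $0/0=0$. Then set $G_t=G_{t-1}+g_t$, where
$$g_t(Z)=W_{il}Y_{il}\big[(1-X_{il})Z_{il'}-(1+X_{il})Z_{li'}\big].$$
Finally, split each block into equal lower and upper halves according to the scores $\xi_i=\sum_l(W_{il}+W_{li})X_{il}$.

The blocks at each level are numbered $0,1,\dots$ from the bottom. We call the $R$ level-$0$ blocks *leaves*.

### D. The Ladder

We use the following lemma, proved in Appendix A.

**Lemma 1** (Spectral Certificate)**.** *Given a matrix $B$ and $\Lambda>0$, one can in polynomial time delete some rows and columns and find $F$ with $\|F\|_2\le3\Lambda$ and $B\ge F$ on the remaining submatrix. If some deletion of $z$ rows and columns in total leaves $B\ge F_0$ with $\|F_0\|_2\le\Lambda$, then at most $16z$ are deleted.*

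At each level $s$, every block $A$ with number $a\ge2$ plays a *duel* against the block $P$ with number $a-2$. We call the items of $A$ *candidates* and those of $P$ *pivots*. Block numbers that differ by two at one level differ by at most one at all higher levels. Hence no pair belongs to two duels.

For each level, reweight the color $\mathrm{up}_j$ on the union of its sets $A\times P$, with $N=2^s\omega$. Put
$$\lambda=\gamma^2K=2^sL,\qquad\Lambda=\lambda^{-1/4}\gamma K,\qquad\theta=\gamma K/16.$$
With independent uniform signs $\sigma_{il}$, define $Y^\pm_{il}=(1\pm\sigma_{il})W_{il}Y_{il}$ and $H=Y^--Y^+$.

All items are initially alive. Duels are executed in increasing order of the first leaf of $A$, with larger blocks first in case of a tie. Thus the status of each pivot is final when it is used. A duel has three steps.

1. Apply Lemma 1 to $Y^+-\gamma\rho\mathbf J$ on $A\times P$, obtaining a submatrix $A'\times P'$ and a matrix $F$.
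2. Let $Q$ be the set of alive items of $P'$. If $|Q|<N/2$, the duel is *void* and all candidates pass.
3. Otherwise, $i$ passes if $i\in A'$, $F_i(Q)\ge-\theta$, and $H_i(Q)\ge-\theta$. All other candidates die.

We also run the mirror image of this ladder, reversing the order and the outcomes and using the color $\mathrm{down}_j$. The anchors are the items that survive both ladders.

### E. Voting

For $0\le g<1/\delta$, let $T_g$ be the set of anchors in leaves $g\delta R,\dots,(g+1)\delta R-1$. Count the groups $T_g$ against which $i$ has more wins than losses in the color $\mathrm{vote}_j$. The estimated rank of $i$ within $U$ is $\delta m$ times this count.

The algorithm solves polynomially many convex programs of polynomial size. We describe them as solved exactly. Since $\gamma^2p\ge1/n$ in the nontrivial case, a sufficiently small inverse-polynomial tolerance changes only the constants.

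## Appendix A: Proof of Theorem 1

Fix a round $j$. If $j<J$, assume inductively that the current ranking has error at most $m/8$. Then each window lies in an interval of at most $2m$ true ranks. Fix a window $U$, and until the final step let $r_i$ denote the true rank within $U$. Condition (1) remains valid for these ranks.

Put
$$\varepsilon=L^{-1/8}+(\tau/w)^{1/2}.$$
Choosing $C_1$ large makes $L$ as large and $\varepsilon$ as small as needed. The constants $c,C$ below do not depend on $C_1,C_2$. An event is *negligible* if its probability is at most $n^{C-cC_2}$. Since $m\ge RL\ge C_2\log n$, events of probability $e^{-cm}$ are negligible. Since $L\le n$, we have $R\ge C_2$, so we may take $\delta R/2$ to be an integer.

### A. Reweighting and Splitting

An item is *misplaced at level $s$* if the split of its level-$s$ block sends it to the wrong half, relative to the true order in that block. Consider a window inside an interval of $2m$ true ranks, together with its blocks down to some level. Call this configuration *admissible* if at most $\sqrt\varepsilon\,2^{-s/16}m$ items are misplaced at each completed level $s$.

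**Lemma 2** (Accuracy of the Weights)**.** *Outside a negligible event depending only on the graph and colors, all weights computed from admissible configurations satisfy $\|W-\rho D\|_\square\le Cm\sqrt K$.*

*Proof.* There are at most $2n4^m$ windows. The blocks are determined by the window and the sets of misplaced items. If $h_2$ is the binary entropy, then $\sum_sh_2(\sqrt\varepsilon\,2^{-s/16})\le1$ for small $\varepsilon$. Hence, for a given color and level, at most $2n8^m$ patterns arise.

Thin the observed pairs of that color to an Erdős–Rényi graph of density $\rho$, with adjacency matrix $B$. For a fixed pattern and sign vectors $x,y$, the quantity $x^{\mathrm T}(B\circ D-\rho D)y$ is a sum of independent centered terms, bounded by one, with total variance at most $mK$. Since $K\ge1$, Bernstein's inequality bounds it by $Cm\sqrt K$ except with probability $e^{-5m}$. Take a union bound over patterns and sign vectors.

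The rows of $B\circ D$ whose sums exceed $2K$ have total mass at most $2\|B\circ D-\rho D\|_\square$, and the same holds for columns. Setting these rows and columns to zero gives a feasible weight matrix within $Cm\sqrt K$ of $\rho D$. The minimizer loses at most another factor of two. ∎

Until the voting step, we condition on a graph and colors satisfying Lemma 2, and on all outcomes used in earlier rounds.

**Lemma 3** (Accuracy of the Splits)**.** *Outside a negligible event, at most $C\varepsilon2^{-s/16}m$ items are misplaced at each level $s$.*

*Proof.* We use downward induction on $s$. The asserted bound preserves admissibility, so Lemma 2 applies. Condition on the earlier splits. In this proof, $\lambda=\gamma^2K=2^{s/2}L$.

On $\mathcal Z$, the function $\log\det(I+Z)$ lies in $[0,2m\log2]$. Its second derivative in a symmetric direction $\Delta$ is
$$-\|(I+Z)^{-1/2}\Delta(I+Z)^{-1/2}\|_{\rm F}^2\le-\tfrac14\max_{a,b}|\Delta_{ab}|^2,$$
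because the diagonal entries of $I+Z$ are at most two. Our prediction ensures $g_t(Z^t)=0$. Writing $d=\max_{a,b}|Z_{ab}-Z^t_{ab}|$ and using the optimality of $Z^t$, we get
$$\Psi_t(Z)\le\Psi_{t-1}(Z^t)-\sqrt K\,d^2/8+2W_{il}d\le\Psi_{t-1}(Z^t)+8W_{il}^2/\sqrt K.$$
The squared weights sum to at most $2mK$. Hence the final function $G$ satisfies
$$\max_{Z\in\mathcal Z}G(Z)\le18m\sqrt K. \tag{4}$$

Now replace $W,D$ by $W+W^{\mathrm T},D+D^{\mathrm T}$. Divide each block, in its true order, into consecutive bins of size $b=\tau+\lceil N\lambda^{-1/4}\rceil$, the last possibly shorter. There are $h\le2\lambda^{1/4}$ bins per block. A pair in a common block is *far* if its bin numbers differ by at least two, and *near* otherwise.

For $a\le h$, let $B_a$ be the union of the $a$-th bins, and let $A_a$ be the union of all bins numbered at least $a+2$. Apply (4) to $Z=uu^{\mathrm T}$, where $u$ is the indicator of $A_a$ together with the copy of $B_a$ in $U'$. This gives
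$$\sum_{i\in A_a,\,l\in B_a}W_{il}Y_{il}(1-X_{il})\le18m\sqrt K.$$
Each $X_{il}$ is chosen before $Y_{il}$ is read. By Azuma's inequality, replacing $Y$ by $M$ increases this sum by at most $Cm\sqrt K$, except with probability $e^{-m}$. All contributing pairs have $M_{il}\ge\gamma$. With $X^*_{il}=\operatorname{sign}(r_i-r_l)$, summing over $a$ yields
$$\sum_{\text{far }(i,l)}W_{il}|X_{il}-X^*_{il}|\le Chm\sqrt K/\gamma. \tag{5}$$

Let $X^\circ$ equal $X^*$ on far pairs and zero elsewhere, and put $\xi_i^*=\rho\sum_lD_{il}X^*_{il}$. Then
$$\xi_i-\xi_i^*=\sum_lW_{il}(X_{il}-X^\circ_{il})+\sum_l(W-\rho D)_{il}X^\circ_{il}+\rho\sum_lD_{il}(X^\circ_{il}-X^*_{il}).$$
Apply Lemma 2 to the rows in each $B_a$ separately. It shows that the near pairs have total weight at most $3\rho bm+Chm\sqrt K$, and that the absolute values of the middle term sum to at most $Chm\sqrt K$. The last term is at most $3\rho b$ in absolute value. Together with (5), this gives
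$$\sum_i|\xi_i-\xi_i^*|\le CmK(\lambda^{-1/4}+\tau/N). \tag{6}$$

Within a block, consecutive values of $\xi^*$ differ by $2\rho$. Suppose that a block $V$ has $z_V$ items misplaced in each direction. Pairing them shows that $V$ contributes at least $2\rho z_V^2$ to the left side of (6). By Cauchy–Schwarz over the $m/N$ blocks,
$$\sum_Vz_V\le Cm(\lambda^{-1/4}+\tau/N)^{1/2}\le C\varepsilon2^{-s/16}m.\qquad∎$$

We now condition on splits satisfying Lemma 3. Call an item *$s$-regular* if it is not misplaced at any level above $s$, and *regular* if it is $0$-regular. At most $C\varepsilon2^{-s/16}m$ items are not $s$-regular. Any two $s$-regular items in different level-$s$ blocks are correctly ordered. In particular, a regular item in leaf $x$ satisfies
$$x\omega-C\varepsilon m<r_i\le(x+1)\omega+C\varepsilon m. \tag{7}$$

### B. Most Items Survive

*Proof of Lemma 1.* Solve the following semidefinite program in a matrix $\tilde F$ and the Gram matrix of vectors $e,x_i,y_l$:
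$$\min\ \sum_i\|x_i-e\|_2^2+\sum_l\|y_l-e\|_2^2\quad\text{s.t.}\quad\|e\|_2=1,\ \ \|\tilde F\|_2\le\Lambda,\ \ \langle x_i,y_l\rangle B_{il}\ge\tilde F_{il}.$$
A deletion as in the lemma gives a solution of value $z$: assign $0$ to deleted indices and $e$ to the others, and extend $F_0$ by zeros. Given an optimal solution, delete the indices whose vectors are farther than $1/4$ from $e$. There are at most $16z$ of them.

On the remaining submatrix, put
$$\Gamma_{il}=1-\langle x_i,y_l\rangle=\langle e-x_i,y_l\rangle+\langle e,e-y_l\rangle.$$
Entry-wise multiplication by a matrix $(\langle u_i,v_l\rangle)$ multiplies spectral norms by at most $\max_i\|u_i\|_2\max_l\|v_l\|_2$. For $\Gamma$ the factor is therefore at most $\frac14\cdot\frac54+\frac14=\frac9{16}$, and also $|\Gamma_{il}|\le\frac9{16}$. The matrix
$$F_{il}=\frac{\tilde F_{il}}{1-\Gamma_{il}}=\sum_{k\ge0}\Gamma_{il}^k\tilde F_{il}$$
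thus satisfies $F\le B$ and $\|F\|_2\le16\Lambda/7$. ∎

**Lemma 4** (Losses in the Ladder)**.** *Outside a negligible event, at most $C\varepsilon m$ items die or are deleted as a column in some duel of the upward ladder.*

*Proof.* For a level-$s$ duel, define
$$t=\|Y^+-W\circ M\|_\square+\|H\|_\square+\|W-\rho\mathbf J\|_\square,$$
with all matrices restricted to $A\times P$. The duels of one level have disjoint row sets and disjoint column sets, so their $\square$-norms add. The first two matrices have independent centered entries bounded by $3W_{il}$. Hoeffding's inequality, a union bound over $4^m$ pairs of sign vectors, and Lemma 2 give $\sum t\le Cm\sqrt K$ at each level, outside a negligible event.

Let $z$ be $\tau$ plus the number of items of $A\cup P$ that are not $s$-regular. Delete the latter items, and then the $\tau$ best remaining pivots. On what remains, $M\ge\gamma\mathbf J$, and so
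$$Y^+-\gamma\rho\mathbf J\ge F_0:=(Y^+-W\circ M)+\gamma(W-\rho\mathbf J),\qquad\|F_0\|_\square\le t.$$
The Grothendieck factorization (see [18]) states that any real matrix $F_0$ admits probability vectors $a,b$ such that, for all $x,y$,
$$|x^{\mathrm T}F_0y|\le2\|F_0\|_\square\Big(\sum_ia_ix_i^2\Big)^{1/2}\Big(\sum_lb_ly_l^2\Big)^{1/2}.$$
Deleting the at most $4t/\Lambda$ indices of weight above $\Lambda/(2t)$ leaves spectral norm at most $\Lambda$. Hence Step 1 deletes at most $16(z+4t/\Lambda)$ indices.

For any $Q$, at most $9\Lambda^2N/\theta^2$ rows have $F_i(Q)<-\theta$, and at most $t/\theta$ rows have $H_i(Q)<-\theta$. The total loss at level $s$ is therefore at most
$$Cm\big(\varepsilon2^{-s/16}+\tau/N+(2^sL)^{-1/4}\big)\le C\varepsilon2^{-s/16}m.$$
Summing over $s$ proves the lemma. ∎

### C. No Badly Misplaced Item Survives

A weak candidate can pass a duel in only two ways: with help from surviving weak pivots, or by luck.

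**Lemma 5** (A Single Duel)**.** *Consider a level-$s$ duel and a fixed set $P_0\subseteq P$ with $|P_0|\le N/8$. Condition on all earlier duels, and let $b$ be the number of alive items of $P_0$. One can designate candidates as helped or lucky so that:*

1. *The expected number of helped candidates is at most $C\lambda^{-1/2}b$.*
2. *A candidate $i$ with $M_{il}\le0$ for all $l\in P\setminus P_0$ is lucky with probability at most $e^{-\mu_s}$, where $\mu_s=2^sL/4096$.*
3. *If $|Q|\ge N/2$, every passing candidate is helped or lucky.*

*Proof.* Write $Q_0=Q\cap P_0$ and $Q_1=Q\setminus P_0$. Call $i\in A'$ helped if $F_i(Q_0)>\theta$ or $H_i(Q_0)>\theta$. Call $i$ lucky if $Y^-_i(Q_1)\ge2\theta$.

If $|Q|\ge N/2$, then $\gamma\rho|Q_1|\ge6\theta$. A passing candidate that is not helped satisfies
$$Y_i^-(Q_1)\ge\gamma\rho|Q_1|+F_i(Q_1)+H_i(Q_1)\ge6\theta-2\theta-2\theta.$$
This proves the third claim.

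For the second, condition also on $\sigma$ and $Y^+$. This fixes $Q_1$ and reveals none of the outcomes in $Y^-$. The terms of $Y_i^-(Q_1)$ are independent, have nonpositive means, and are bounded by $2W_{il}$. Since $\mu_s=\theta^2/(16K)$, Hoeffding's inequality gives the claim.

For the first, at most $9\Lambda^2b/\theta^2=C\lambda^{-1/2}b$ rows have $F_i(Q_0)>\theta$. To handle $H=-2\sigma\circ W\circ Y$, condition on $Y$ and fix a subset $Q'$ of the $b$ alive items of $P_0$. The numbers $v_i=W_i(Q')/(2K)$ lie in $[0,1]$ and sum to at most $b$. As $\mu_s\ge1$, Hoeffding's inequality gives
$$\mathbb P(H_i(Q')>\theta)\le e^{-\mu_s/v_i}\le v_ie^{-\mu_s}.$$
These events are independent across rows, so their number $k(Q')$ satisfies $\mathbb E\,e^{\mu_sk(Q')}\le e^b$. There are $2^b$ choices of $Q'$, one of which is $Q_0$. Jensen's inequality yields $\mathbb E\max_{Q'}k(Q')\le2b/\mu_s$, which proves the first claim. ∎

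**Lemma 6** (Validity of the Survivors)**.** *Outside a negligible event, every survivor $i$ of the upward ladder in leaf $x$ has $r_i>x\omega-\delta m$.*

*Proof.* Fix a target leaf $x^*$. We may assume $x^*>\delta R$. Put $x_0=x^*-\delta R/2$ and $\mathcal I=\{x_0+1,\dots,x^*\}$. Call an item in a leaf $y\in\mathcal I$ *low* if its rank is at most
$$x^*\omega-\delta m+(x^*-y)\tau.$$
We must show that no low item survives in leaf $x^*$. By (7) and $R\tau\le\varepsilon m$, no low item is regular. Moreover, a low item is more than $\tau$ ranks below every item that lies in an earlier leaf of $\mathcal I$ and is not low.

*Step 1: Unreliable duels.* Call a duel *unreliable* if it is void or if more than $N/8$ of its pivots are not regular. Let $\Omega$ be the set of leaves within distance $6\cdot2^s$ of the pivot block of an unreliable level-$s$ duel, for some $s$.

In each such pivot block, more than one eighth of the items are irregular, dead, or deleted. The maximal such blocks are disjoint, because the blocks are dyadic. On the event of Lemma 4, they cover at most $C\varepsilon R$ leaves. Their neighborhoods contain $\Omega$, so
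$$|\Omega|\le C\varepsilon R\le\delta R/4. \tag{8}$$

*Step 2: Fixing the void duels.* There are fewer than $2R$ duels, and so at most $4^R$ possible sets of void duels. Fix such a set $\mathcal V$ for which (8) holds. Consider a modified ladder in which duels in $\mathcal V$ pass everyone, while any other duel with $|Q|<N/2$ passes no one. It agrees with the actual ladder whenever the actual set of void duels is $\mathcal V$.

With reliability defined through $\mathcal V$, the set $\Omega$ is deterministic. Lemma 5 applies to every reliable duel with pivot block inside $\mathcal I$, taking $P_0$ to be the low pivots. Let $\beta_x$ be the expected number of surviving low items in leaf $x\in\mathcal I$ in the modified ladder.

*Step 3: A recursion.* Let $\nu=L^{1/5}$. For large $L$, the factor $C\lambda^{-1/2}$ in Lemma 5 is at most $\nu^{-2}$, and $e^{-\mu_s}\le\nu^{-6\cdot2^s}$ for all $s$.

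Fix $x\in\mathcal I$. Let $P_s$ be the set of pivot leaves in the level-$s$ duel whose candidates include leaf $x$. These sets are disjoint, and $0<x-y<3\cdot2^s$ for $y\in P_s$. Let $s^*$ be the first level at which this duel does not exist or $P_s\not\subseteq\mathcal I$. Then $x-x_0<3\cdot2^{s^*}$. Set $c_s=e^{-\mu_{s-1}}$ if $s\ge1$ and the level-$(s-1)$ duel is reliable, and $c_s=1$ otherwise.

Assign each surviving low item of leaf $x$ to the first reliable level $s<s^*$ at which it is helped, or to $s=s^*$ if there is none. If level $s-1$ is reliable, the item must be lucky there. That duel is executed after the level-$s$ duel, so the conditional bounds of Lemma 5 multiply. We obtain
$$\beta_x\le c_{s^*}\omega+\sum_{s<s^*}c_s\nu^{-2}\sum_{y\in P_s}\beta_y. \tag{9}$$

*Step 4: Solving the recursion.* Let $\phi(x)$ be the number of leaves in $(x_0,x]\setminus\Omega$. Suppose that $1\le s\le s^*$, $x_0\le y<x$, and $x-y<3\cdot2^s$. We claim that
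$$c_s\le\nu^{-(\phi(x)-\phi(y))}.$$
If level $s-1$ is reliable, this follows from the bound on $e^{-\mu_{s-1}}$. Otherwise $(y,x]\subseteq\Omega$, and the exponent is zero. For $s=0$, the relevant distances in (9) are at most two.

Hence $u_x=\nu^{\phi(x)}\beta_x$ satisfies
$$u_x\le\omega\nu^2+\sum_{x_0<y<x}u_y,$$
which gives $u_x\le2^R\omega\nu^2$. By (8), $\phi(x^*)\ge\delta R/4$. Apply Markov's inequality and sum over $\mathcal V$. The probability that (8) holds and a low item survives in leaf $x^*$ is at most
$$8^R\omega\nu^{2-\delta R/4}\le2n^2L^{-\delta R/40}\le2n^{2-\delta C_2/40},$$
provided that $L$ is large enough that $\nu^{\delta/8}\ge8$. A union bound over $x^*$ finishes the proof. ∎

### D. Completing the Proof

By Lemmas 4 and 6 and their mirror images, outside a negligible event, every group satisfies
$$|T_g|\ge\delta m/2,\qquad(g-1)\delta m<r_l\le(g+2)\delta m\quad\text{for all }l\in T_g. \tag{10}$$

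For the vote, we use a different conditioning. Reveal the signs $\sigma$, the pairs having a color other than $\mathrm{vote}_j$, and the colors and data of those pairs. This determines $U$ and all $T_g$. Call the other pairs *free*. They remain independent, and each is observed with color $\mathrm{vote}_j$ with probability at least $\rho=\kappa2^{-j}p$.

The number of colored pairs joining a fixed item to a fixed interval of $2m$ true ranks has mean at most $22\kappa m$. By a Chernoff bound, all these numbers are at most $\delta m/4$, outside a negligible event. Thus each $i\notin T_g$ has at least $\delta m/4$ free pairs into $T_g$.

Suppose that $r_i>(g+3)\delta m$. By (10) and $\tau\le\delta m$, every $l\in T_g$ has $M_{il}\ge\gamma$. Given that such a pair is observed, Hoeffding's lemma gives $\mathbb E\,e^{-\gamma Y_{il}}\le e^{-\gamma^2/2}\le1-\gamma^2/4$. The probability that $i$ fails to beat $T_g$ is therefore at most
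$$(1-\rho\gamma^2/4)^{\delta m/4}\le e^{-\delta RL/16}, \tag{11}$$
which is negligible. Symmetrically, $i$ loses to $T_g$ if $r_i\le(g-2)\delta m$. Its estimated rank within $U$ is thus accurate to $3\delta m\le m/32$.

By the induction hypothesis, every item outside the window of $i$ lies on the correct side of $i$. The estimate of its global rank therefore has the same accuracy. Sorting estimates that are within $e$ of the true ranks gives a permutation with error at most $2e$. The new ranking has error at most $m/16$, which is the hypothesis for the next round.

There are polynomially many negligible events in total, so their union has probability $O(1/n^5)$ for large $C_2$. After round $0$, we remove the dummy items and re-rank, with error at most $Rw/8$. Since $R\le2C_2\log n/\log L$ and $L\ge2+\gamma^2p\tau$, Theorem 1 follows. ∎

## Appendix B: Proof of Proposition 1

Run the algorithm with $w=\lceil C_1(\tau+p^{-1}\log n)\rceil$ and $R=1/\delta$, where $C_1$ now depends on $\gamma$. Omit the ladders and let $T_g$ be the whole leaf $g$. Lemmas 2 and 3 still apply, because $m\ge C_1\log n$ and $\varepsilon$ can be made arbitrarily small. By (7), the regular items of $T_g$ satisfy (10), and at most $C\varepsilon m$ of its items are irregular.

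Under uniform sampling, all free pairs have the same probability $\rho'\ge\rho$ of being observed with color $\mathrm{vote}_j$. Each irregular item multiplies the exponential moment used in (11) by at most $1+\rho'(e^\gamma-1)\le e^{2\rho'\gamma}$. The failure probability of a vote is therefore at most
$$\exp\big(-\rho'\gamma^2\delta m/16+C\rho'\gamma\varepsilon m\big).$$
For large $C_1$, this is at most $\exp(-\rho\gamma^2\delta m/32)\le n^{-10}$. The rest of the proof is unchanged. ∎

## Appendix C: Proof of Theorem 2

### A. Proof of (2)

Let all comparisons among the lowest $\tau+1$ items be fair coins, and give all other pairs margin exactly $\gamma$. Exchanging ranks $1$ and $\tau+1$ does not change the law of the data. Hence $\mathcal R_{\rm unif}\ge\tau/2$.

Next, give every pair margin exactly $\gamma$, and put $t=\lfloor\min\{n/2,\log n/(16\gamma^2p)\}\rfloor$. For each $a\le n/2$, start from the identity ranking and move item $a$ up by $t$ positions. These rankings are at mutual $\ell^\infty$-distance at least $t$. Each has Kullback-Leibler divergence
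$$tp\gamma\log\frac{1+\gamma}{1-\gamma}\le4tp\gamma^2\le\tfrac14\log n$$
from the identity. By Fano's inequality, every estimator has error at least $t/2$ with probability at least $1/2$ on one of them. The two bounds together give (2). ∎

### B. Proof of (3)

We express one data distribution as a mixture of distributions, most of which are valid instances that give one item a very different rank. By (2), we may assume that $\tau$ exceeds a large constant.

*The null instance.* Label the items $0,\dots,n-1$ in increasing order of rank. Sample every pair with probability $q=3p$, and set $M_{ij}=\gamma$ for $i>j$. Equivalently, each pair $i>j$ independently takes one of the following states, where marks are hidden from the estimator.

| State | Probability |
|---|---|
| $i$ wins, marked | $\pi=2q\gamma/(1+\gamma)\le6p\gamma$ |
| $i$ wins, unmarked | $q(1-\gamma)^2/(2(1+\gamma))$ |
| $j$ wins | $q(1-\gamma)/2$ |
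| not observed | $1-q$ |

Given that a pair is not marked, it is observed with probability at least $q(1-\gamma)/(1+\gamma)\ge p$. If it is then observed, $j$ wins with probability $(1+\gamma)/2$. Thus, learning that a pair is not marked reverses its margin.

*Exploration.* Set
$$h=\lfloor\tau/4\rfloor,\qquad\zeta=e\max\{1,\pi h\},\qquad\ell=\min\Big\{\Big\lfloor\frac{n-1}h\Big\rfloor,\Big\lfloor\frac{\log(\tau/8)}{\log\zeta}\Big\rfloor\Big\}.$$
If $\ell=0$, the right side of (3) is $O(\tau)$, and (2) suffices. Otherwise, let $v=\ell h$ and $V_0=\{v\}$. For $d=0,\dots,\ell-1$, reveal whether $(i,j)$ is marked for all
$$i\in V_d,\qquad dh<j<i,\qquad j\notin V_0\cup\dots\cup V_d.$$
Let $V_{d+1}$ consist of the items $j$ for which a mark is found, and let $V=\bigcup_dV_d$.

Each item of $V_d$ ends a decreasing marked path of length $d$ from $v$. Therefore
$$\mathbb E|V|\le\sum_{d=0}^\ell\binom vd\pi^d\le\sum_{d=0}^\ell\frac{(\ell\pi h)^d}{d!}\le\zeta^\ell\le\tau/8.$$
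So $|V|\le\tau/2$ with probability at least $3/4$. Given the transcript of the exploration, the pairs remain independent, since the transcript only fixes the mark indicators of the revealed pairs.

*The alternative ranking.* Fix a transcript with $|V|\le\tau/2$. Write $d(i)=d$ for $i\in V_d$, and $d(i)=\infty$ for $i\notin V$. Let $r'$ rank the items by the scores
$$f_i=\min\{i,\ d(i)h\},$$
breaking ties by label. We check that the conditional law is a valid instance with ranking $r'$. Consider a pair $i>j$.

* *The pair is unrevealed.* If $f_i=i$, then $f_j<f_i$. Otherwise $d(i)h<i\le v$, so $i$ was explored, and either $j\le d(i)h$ or $d(j)\le d(i)$. In both cases $f_j\le f_i$. Thus $r'_i>r'_j$, and the null law of the pair is allowed.
* *The pair is revealed and not marked.* Here $j>d(i)h$ and $d(j)>d(i)$, so $f_j>f_i=d(i)h$. Thus $r'_j>r'_i$, in agreement with the reversed margin.
* *The pair is revealed and marked.* Now $d(j)=d(i)+1$, so $f_i<f_j\le f_i+h$. At most $h+1+|V|$ items have scores in $[f_i,f_i+h]$, so $|r'_i-r'_j|\le\tau$. The law $q_{ij}=M_{ij}=1$ is therefore allowed.

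*Conclusion.* Item $v$ has rank $v+1$ in the null instance and rank $2$ under every such $r'$. Given an estimator, consider the event $\mathcal E=\{\hat r_v\le(v+3)/2\}$ under the null law.

If $\mathbb P(\mathcal E)\ge3/8$, the estimator has error at least $(v-1)/2$ on the null instance with probability at least $3/8$. Otherwise,
$$\mathbb P(\mathcal E^c,\ |V|\le\tau/2)\ge5/8-1/4=3/8.$$
Some transcript with $|V|\le\tau/2$ then gives $\mathcal E^c$ conditional probability at least $3/8$, and the same conclusion holds on the corresponding instance. Hence $\mathcal R_{\rm sr}\ge(\ell h-1)/2$. Since $\log\zeta\le C\log(2+\gamma p\tau)$, this proves (3). ∎
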